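# A Short Convergence Proof for Stochastic Curve Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic curve search (SCS) safeguards momentum steps by backtracking along a parabola tangent to the negative mini-batch gradient. Its main guarantee bounds the smallest expected squared gradient norm over $K$ iterations by $2(f(x^0)-f(x^\star))/(\nu K)$, for an explicit constant $\nu$. We give a short proof of this bound, with the same constant, whose only external ingredient is the descent lemma. The proof needs no smoothness estimate for the objective along the curve, no polarization identity and no case analysis. It covers monotone and non-monotone searches and all parameters for which $\nu>0$. The original statement also asserts that $\nu>0$ throughout a certain parameter range. That assertion is false: we determine exactly when $\nu$ is positive, and give an instance in the stated range on which the method diverges.

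## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb{R}^n}\; f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

with smooth and possibly nonconvex terms. Stochastic line searches (Vaswani et al., 2019; Galli et al., 2023) choose a stepsize for (1) by testing the condition of Armijo (1966) on the current mini-batch. The paper *Safely Exploring Large Momentum Steps with Stochastic Curve Searches* (Anonymous, n.d.), hereafter the SCS paper, runs this test along the quadratic curves of Donnini et al. (2025). Its main theorem, Proposition 1, is an $O(1/K)$ bound on the expected squared gradient norm.

The proof given there, which is the only one we know of, has three parts. First, the sampled and full objectives are shown to have Lipschitz derivatives along the curve, through the long computation in Proposition 6 of Donnini et al. (2025). Second, the correlation between stepsize and mini-batch is handled by writing an inner product as three squared norms, bounding their coefficients separately and expanding again. This produces a constant of the form found for line searches by Vaswani et al. (2019), for Polyak stepsizes by Loizou et al. (2021) and for heavy-ball methods by Zhang et al. (2026). Third, the sign of this constant is studied in two cases, using the roots of a quadratic.

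Each part can be replaced by one observation. The displacement along the curve at parameter $t$ is $t$ times a convex combination of the two search directions, so the descent lemma in $\mathbb{R}^n$ applies directly. The random stepsize differs from the midpoint of its range by at most half the width of that range, which controls the correlation. Finally, the constant is a minimum of two expressions, so its sign can be read off.

The last observation also reveals an error. The parameter range in the SCS paper does not imply $\nu>0$, and no positive constant makes the bound true on all of that range. We therefore prove the original bound wherever its constant is positive, and disprove the remaining claim.

The ingredients have precedents. Donnini et al. (2025, Remark 2) note that the curve stays in the convex hull of its Bézier control points, and Donnini & Mansueto (2026) use this to preserve feasibility. Comparing a random stepsize with a proxy that does not depend on the current sample is a familiar device in the analysis of AdaGrad (Ward et al., 2019; Faw et al., 2022). The lower bound on a backtracked stepsize is the classical Armijo argument. Our contribution is to combine these into a short proof, and to correct the parameter range.

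Section 2 fixes the notation. Section 3 describes the method and states the convergence result, Section 4 gives the divergent instance, and Section 5 concludes. All proofs are in Appendices A and B.

## 2 Preliminaries

A differentiable function $h:\mathbb{R}^n\to\mathbb{R}$ is $M$-smooth if $\nabla h$ is $M$-Lipschitz. Integrating $\nabla h$ along a segment gives the descent lemma,

$$h(x+v)\le h(x)+\nabla h(x)^\top v+\frac M2\|v\|^2\qquad\text{for all }x,v\in\mathbb{R}^n. \tag{2}$$

The setting is that of the SCS paper. The objective $f$ is $L$-smooth and has a minimizer $x^\star$, and the starting point $x^0$ is fixed. Iteration $k$ draws a mini-batch function $f_k$, which is $L_k$-smooth with $L_k\le L_{\max}$. Its gradient $g_k=\nabla f_k$ is unbiased:

$$\mathbb{E}_k[g_k(x^k)]=\nabla f(x^k),\qquad\text{where }\mathbb{E}_k[\cdot]=\mathbb{E}[\,\cdot\mid x^k].$$

## 3 The stochastic curve search framework

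Given a trial update $s_k\in\mathbb{R}^n$ and a scale $\tau_k>0$, SCS sets $x^{k+1}=\gamma_k(t_k)$, where

$$\gamma_k(t)=x^k+td_k+t^2(s_k-d_k),\qquad d_k=-\tau_kg_k(x^k). \tag{3}$$

The method has parameters $t_{\max}\in(0,1]$, $\delta\in(0,1)$ and $\sigma<1$. The stepsize $t_k$ is the first value $t$ among $t_{\max},\delta t_{\max},\delta^2t_{\max},\dots$ for which

$$f_k(\gamma_k(t))\le C_k-\sigma t\tau_k\|g_k(x^k)\|^2. \tag{4}$$

Any reference value $C_k\ge f_k(x^k)$ is allowed, and equality gives the monotone search. The quantities $s_k$, $\tau_k$ and $C_k$ may depend on the current mini-batch and on the past.

### 3.1 Theoretical analysis

We use the two assumptions of the SCS paper without change.

**Assumption 1.** *For some constants $c_1,\tau_{\min}>0$, every iteration satisfies $\tau_{\min}\le\tau_k\le c_1$ and $\|s_k\|\le c_1\|g_k(x^k)\|$.*

**Assumption 2.** *For some constant $c>0$, every iteration satisfies $\max\{\|d_k\|,\|s_k\|\}\le c\|\nabla f(x^k)\|$.*

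We also keep its constants:

$$\bar L_{\max}=4c_1+37c_1^2L_{\max},\qquad \hat L=4c+37c^2L,\qquad \tilde c=\frac{c}{\tau_{\min}},$$

$$\theta_{\min}=\min\left\{\tau_{\min}t_{\max},\ \frac{2\tau_{\min}^2\delta(1-\sigma)}{\bar L_{\max}}\right\},\qquad \theta_{\max}=c_1t_{\max},$$

$$\nu=\theta_{\max}+\theta_{\min}-t_{\max}^2\hat L-\tilde c^2(\theta_{\max}-\theta_{\min}). \tag{5}$$

Both assumptions bound $d_k$ and $s_k$ by a multiple of a gradient norm, that of $f_k$ in the first case and that of $f$ in the second. One estimate therefore serves for both functions.

**Lemma 1.** *Let $h$ be $M$-smooth and let $\|d\|,\|s\|\le b\|\nabla h(x)\|$. Then, for all $t\in[0,1]$,*

$$h\big(x+td+t^2(s-d)\big)\le h(x)+t\nabla h(x)^\top d+\frac{t^2}{2}(4b+b^2M)\|\nabla h(x)\|^2.$$

*Proof.* See Appendix B. □

Applied to $f_k$, the lemma bounds the stepsize from below. Applied to $f$, it gives the main result.

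**Proposition 1.** *Under Assumptions 1–2, every curve search terminates and*

$$\mathbb{E}_k[f(x^{k+1})]\le f(x^k)-\frac\nu2\|\nabla f(x^k)\|^2\qquad\text{for all }k. \tag{6}$$

*Consequently, whenever $\nu>0$, we have for all $K\ge1$*

$$\min_{k\in\{0,\dots,K-1\}}\mathbb{E}[\|\nabla f(x^k)\|^2]\le\frac{2}{\nu K}\big(f(x^0)-f(x^\star)\big). \tag{7}$$

*Proof.* See Appendix A. □

**Remark 1.** Equation 5 can be written as

$$\nu=(1+\tilde c^2)\theta_{\min}-t_{\max}\big((\tilde c^2-1)c_1+\hat Lt_{\max}\big).$$

Substituting the two terms of the minimum that defines $\theta_{\min}$, we see that $\nu>0$ if and only if

$$t_{\max}<\frac{c_1+\tau_{\min}-\tilde c^2(c_1-\tau_{\min})}{\hat L} \tag{8}$$

and

$$\sigma<1-\frac{\bar L_{\max}\,t_{\max}\big((\tilde c^2-1)c_1+\hat Lt_{\max}\big)}{2\delta\tau_{\min}^2(1+\tilde c^2)}. \tag{9}$$

For example, if $\tau_{\min}=c_1$, both conditions hold for any given $\sigma$ and $\delta$ once $t_{\max}$ is small enough.

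**Remark 2.** We state Proposition 1 with the original constants, but its proof gives better ones. By Lemma 1, the factor $37$ can be replaced by $1$ in both $\bar L_{\max}$ and $\hat L$. Keeping the first inequality in equation 13 also replaces $\tilde c^2$ by $\tilde c$ in equation 5. Unbiasedness forces $\tilde c\ge1$ unless $x^0$ is stationary, so outside that trivial case none of these changes decreases $\nu$.

**Remark 3.** Suppose that $\nu>0$ and that $f$ satisfies the Polyak–Łojasiewicz condition $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^\star))$ with $\mu>0$. Inserting it in equation 6, as in Karimi et al. (2016), gives

$$\mathbb{E}[f(x^{k+1})-f(x^\star)]\le(1-\mu\nu)\,\mathbb{E}[f(x^k)-f(x^\star)].$$

The SCS paper leaves a linear rate open. This inequality provides one within the small-step regime (8)–(9), but says nothing about larger steps.

## 4 A divergent instance

Proposition 1 of the SCS paper asserts both $\nu>0$ and the bound (7) under condition (8) and, in place of (9), the condition

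$$\sigma>1-\frac{\bar L_{\max}\left(1+\tilde c^2+\frac{c_1}{\tau_{\min}}(1-\tilde c^2)\right)}{2\delta\hat L}. \tag{10}$$

The gap is in case 2 of its Appendix A. A correct upper bound on $t_{\max}$ is derived there, and this bound decreases as $\sigma$ grows. It is then evaluated at the lower endpoint in (10) and used for all larger $\sigma$. The next result shows that no other argument or choice of constant can close the gap.

**Proposition 2.** *There is an instance of monotone SCS with $n=1$, $N=2$ and $f(x)=x^2/2$ that satisfies Assumptions 1–2 and conditions (8) and (10), and for which*

$$\mathbb{E}[\|\nabla f(x^k)\|^2]\ge\left(\frac{801}{800}\right)^{2k}\qquad\text{for all }k\ge0.$$

*In particular, the left-hand side of (7) is at least $1$ for every $K$.*

*Proof.* See Appendix B. □

In this instance, the search takes longer steps on the sample that points away from the minimizer than on the one that points towards it. Condition (9) limits this imbalance by coupling $t_{\max}$ with $\sigma$. Zhang et al. (2026) impose a coupling of the same kind for the heavy-ball method with Armijo line search.

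## 5 Conclusions

The convergence bound for SCS follows from two uses of the descent lemma and a comparison of the stepsize with the midpoint of its range. The argument retains the assumptions and the constant of the original result, and applies whenever that constant is positive. Conditions (8)–(9) describe this parameter range exactly. Guarantees for the unit initial stepsize used in practice remain outside its scope.

## References

Anonymous. Safely exploring large momentum steps with stochastic curve searches. Manuscript under double-blind review, n.d.

Larry Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16(1):1–3, 1966.

Federica Donnini and Pierluigi Mansueto. A heavy-ball type curve search method for smooth convexly constrained optimization. arXiv:2603.19032, 2026.

Federica Donnini, Matteo Lapucci, and Pierluigi Mansueto. Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. arXiv:2505.19705, 2025.

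Matthew Faw, Isidoros Tziotis, Constantine Caramanis, Aryan Mokhtari, Sanjay Shakkottai, and Rachel Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. arXiv:2202.05791, 2022.

Leonardo Galli, Holger Rauhut, and Mark Schmidt. Don't be so monotone: Relaxing stochastic line search in over-parameterized models. *Advances in Neural Information Processing Systems*, 36, 2023.

Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

Nicolas Loizou, Sharan Vaswani, Issam Laradji, and Simon Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. In *International Conference on Artificial Intelligence and Statistics*, 2021.

Sharan Vaswani, Aaron Mishkin, Issam Laradji, Mark Schmidt, Gauthier Gidel, and Simon Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *Advances in Neural Information Processing Systems*, 32, 2019.

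Rachel Ward, Xiaoxia Wu, and Léon Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In *International Conference on Machine Learning*, 2019.

Jiawei Zhang, Qitan Shi, and Yuantao Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

## A Proof of Proposition 1

*Proof.* Fix $k$ and write $g=g_k(x^k)$, $G=\|\nabla f(x^k)\|$ and $p=\nabla f(x^k)^\top g$.

By Assumption 1, Lemma 1 applies with $h=f_k$ and $b=c_1$, so for $t\in[0,1]$

$$f_k(\gamma_k(t))\le f_k(x^k)-t\left(\tau_k-\tfrac12t\bar L_{\max}\right)\|g\|^2.$$

Hence (4) accepts every trial value $t\le\bar t:=2\tau_{\min}(1-\sigma)/\bar L_{\max}$, and the search terminates. Either $t_k=t_{\max}$ or $t_k/\delta$ was rejected, so $t_k\ge\min\{t_{\max},\delta\bar t\}$. Thus $t_k\tau_k\in[\theta_{\min},\theta_{\max}]$, that is,

$$|2t_k\tau_k-(\theta_{\max}+\theta_{\min})|\le\theta_{\max}-\theta_{\min}. \tag{11}$$

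By Assumption 2, Lemma 1 also applies with $h=f$ and $b=c$, giving

$$2\big(f(x^{k+1})-f(x^k)\big)\le-2t_k\tau_k\,p+t_{\max}^2\hat LG^2. \tag{12}$$

The assumptions imply $\|g\|\le\tilde cG$, and therefore also $G=\|\mathbb{E}_k[g]\|\le\tilde cG$. By Cauchy–Schwarz,

$$|p|\le\tilde cG^2\le\tilde c^2G^2. \tag{13}$$

Combining (11)–(13),

$$2\big(f(x^{k+1})-f(x^k)\big)\le-(\theta_{\max}+\theta_{\min})\,p+\big(\tilde c^2(\theta_{\max}-\theta_{\min})+t_{\max}^2\hat L\big)G^2.$$

The coefficients are now deterministic and $\mathbb{E}_k[p]=G^2$, so applying $\mathbb{E}_k$ gives (6).

Since $\|x^{k+1}-x^k\|\le cG$, each iterate is a bounded random vector by induction, and all expectations are finite. Taking total expectations in (6) and summing,

$$\frac\nu2\sum_{k=0}^{K-1}\mathbb{E}[\|\nabla f(x^k)\|^2]\le f(x^0)-\mathbb{E}[f(x^K)]\le f(x^0)-f(x^\star).$$

For $\nu>0$, this implies (7). □

## B Supplementary mathematical proofs

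*Proof of Lemma 1.* Let $v=td+t^2(s-d)=t\big((1-t)d+ts\big)$. The second expression gives $\|v\|\le tb\|\nabla h(x)\|$. The first gives, by Cauchy–Schwarz,

$$\nabla h(x)^\top v\le t\nabla h(x)^\top d+2bt^2\|\nabla h(x)\|^2.$$

Insert both bounds in (2). □

*Proof of Proposition 2.* Let the two terms in (1) be $ax^2/2$ with $a\in\{4,-2\}$, so that $f(x)=x^2/2$. At each iteration, draw one of them uniformly and independently of the past. Set

$$x^0=1,\quad\tau_k=1,\quad s_k=-g_k(x^k),\quad C_k=f_k(x^k),\quad\delta=\tfrac12,\quad\sigma=\tfrac{499}{500},\quad t_{\max}=\tfrac1{400}.$$

Then $L=1$ and $L_{\max}=4$, and Assumptions 1–2 hold with $c_1=\tau_{\min}=1$ and $c=4$. It follows that $\tilde c=4$, $\bar L_{\max}=152$ and $\hat L=608$. Conditions (8) and (10) read $t_{\max}<1/304$ and $\sigma>1/2$, and both are satisfied.

The curve is $\gamma_k(t)=(1-at)x^k$. For $x^k\ne0$ and $t>0$, the test (4) becomes

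$$\frac a2(1-at)^2\le\frac a2-\sigma ta^2,\qquad\text{that is,}\qquad at\le2(1-\sigma)=\frac1{250}.$$

If $a=-2$, the search accepts $t=1/400$, and $x^{k+1}=\frac{402}{400}x^k$. If $a=4$, it rejects $1/400$ and $1/800$ and accepts $1/1600$, so $x^{k+1}=\frac{399}{400}x^k$. The iterates therefore stay positive, and $\mathbb{E}[x^k]=(801/800)^k$. By Jensen's inequality,

$$\mathbb{E}[\|\nabla f(x^k)\|^2]=\mathbb{E}[(x^k)^2]\ge\left(\frac{801}{800}\right)^{2k}.\qquad\square$$
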